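# Doubly Random Methods for Quantum-Inspired Regression: The Quartic Cost Is Paid Only Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression with sampling access to the rows and columns of the data matrix, the model used to measure quantum speedups in machine learning. Let $K$ be the squared Frobenius condition number. The best known classical algorithms take time $\tilde O(K^2/\epsilon^2)$ to make a prediction with accuracy $\epsilon$ and time $\tilde O(mK^2)$ to draw $m$ samples from the solution. The factor $K^2$, which is quartic in the Frobenius norm, was recently proved necessary for one sample. We show that it is an additive cost. Our random doubling algorithm (RADA) selects coordinates at random and gives each one its own independent mini-batch, which is repeatedly doubled or abandoned. We prove that: (i) Prediction takes time $\tilde O(K^2+K/\epsilon^2)$, which is optimal up to logarithms for all $\epsilon\le K^{-1/2}$. (ii) At fixed accuracy, $m$ samples take time $O((K^2+mK)\log K)$, which is optimal up to the logarithm for all $m$. Once the additive cost is amortized, the classical cost of a prediction or of a sample is only the square of the known quantum cost. The prediction bound extends to bounded matrix polynomials.

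## I. Introduction

Linear regression fits a vector $x\in\mathbb R^p$ to a training set of $N$ examples. Stack the examples as the rows of a nonzero matrix $A\in\mathbb R^{N\times p}$ and the labels in $b\in\mathbb R^N$. For $\lambda\ge0$, the optimal regressor is

$$x^*:=\operatorname*{argmin}_x\ \|Ax-b\|^2+\lambda\|x\|^2,\tag{1}$$

where we take the minimizer of least norm if $\lambda=0$. Let $\sigma:=\sqrt\lambda$ if $\lambda>0$. If $\lambda=0$, let $\sigma$ be a known lower bound on the nonzero singular values of $A$. In both cases $\|x^*\|\le\|b\|/\sigma$. The difficulty of (1) is measured by

$$K:=\max\{1,\ \|A\|_F^2/\sigma^2\}.$$

When $N$ and $p$ are too large for $x^*$ to be written down, two tasks remain meaningful. *Prediction* asks for $c^Tx^*$ within $\epsilon\|c\|\|b\|/\sigma$, given a test point $c$. *Sampling* asks for $m$ indices drawn from $\pi_{x^*}$, where $\pi_v(j):=v_j^2/\|v\|^2$. With coherent access to the data, a quantum computer predicts at cost $\tilde O(\sqrt K/\epsilon)$. It samples at cost $\tilde O(m\sqrt K)$ when $\|x^*\|$ is comparable to $\|b\|/\sigma$ [10]. Here and below, $\tilde O$ hides logarithmic factors.

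Classical algorithms with analogous access originate with Tang [2] and were developed in [3]–[7]. Bakshi and Tang [6] ask how large the gap between the two models is, and take the estimation of an inner product as their benchmark. For well conditioned problems, their algorithm and that of Chen et al. [7] construct an approximate solution in time $\tilde O(K^2/\epsilon^2)$. Each subsequent sample costs another $\tilde O(K^2)$, even at fixed accuracy.

On the side of lower bounds, Mande and Shao [8] proved $\tilde\Omega(K)$ and asked whether the algorithms or the lower bounds could be improved. Chakrabarti et al. [9] showed that the quartic dependence on the Frobenius norm is necessary for sampling. To our knowledge, it has remained open whether this cost must multiply the precision $1/\epsilon^2$ and the number of samples $m$, as it does in these algorithms. The answer decides whether the quartic speedup persists when accurate predictions or many samples are wanted.

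We show that it multiplies neither.

| Task | Quantum | Earlier classical | This paper | Lower bound |
|---|---|---|---|---|
| Prediction | $\tilde O(\sqrt K/\epsilon)$ | $\tilde O(K^2/\epsilon^2)$ | $\tilde O(K^2+K/\epsilon^2)$ | $\Omega(K/\epsilon^2)$ |
| $m$ samples | $\tilde O(m\sqrt K)$ | $\tilde O(mK^2)$ | $\tilde O(K^2+mK)$ | $\Omega(K^2+mK)$ |

The starting point is the random parallel stochastic algorithm (RAPSA) of Mokhtari, Koppel, and Ribeiro [1]. RAPSA gives every randomly chosen block of coordinates its own independent mini-batch, and its analysis uses only the mean and second moment of the resulting update. We use this independence to let each coordinate stop at its own batch size. Most coordinates are abandoned after a few queries, while the survivors have exactly the law $\pi_v$ of the current iterate $v$ (Section II). The noise of the iteration is then small in every direction, so a run that has only constant accuracy in norm already predicts with accuracy $K^{-1/2}$ (Section III). Lower bounds are given in Section IV.

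Several ingredients have precedents. Rows and columns are sampled jointly in [4], [5], [7]. Importance sampling by squared coordinates appears in [2], [11], repeated unbiased sparsification in [12], and randomized simulation of a norm preserving flow in [13]. Inverses are written as integrals of such a flow in [15]. Our doubling step resembles the gate by gate sampler of [14], and our sampling lower bound is related to that of [16] for Fourier sampling.

## II. Random Doubling Algorithm (RADA)

Rescale the problem so that $\sigma=\|b\|=1$, and hence $\lambda\in\{0,1\}$. Call a vector $u$ *accessible* if, at unit cost, we can read an entry, read $\|u\|$, and draw from $\pi_u$ when $u\neq0$.

The basic operation selects a coordinate of a sum $v=u_1+\dots+u_s$ of accessible vectors. Pad the list with zero vectors so that $s$ is a power of two. Let $W:=\sum_\ell\|u_\ell\|^2>0$, and write $u_I:=\sum_{\ell\in I}u_\ell$. A *trial* proceeds as follows.

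1. Draw $\ell$ with probability $\|u_\ell\|^2/W$ and draw $j\sim\pi_{u_\ell}$. Start with the mini-batch $I=\{\ell\}$.
2. While $|I|<s$, draw a uniformly random set $I'$ of size $|I|$ disjoint from $I$. With probability
$$\frac{\big(u_I(j)+u_{I'}(j)\big)^2}{2\big(u_I(j)^2+u_{I'}(j)^2\big)}\tag{2}$$
replace $I$ by $I\cup I'$. Otherwise abandon the trial.
3. When $|I|=s$, return $j$ and $v_j$.

RADA uses trials to follow a primal-dual flow with one coordinate for each example and one for each feature. On $\mathbb R^{N+p}$ define

$$J:=\begin{bmatrix}0&-A\\A^T&0\end{bmatrix},\qquad v^0:=\begin{bmatrix}b\\0\end{bmatrix},\qquad q_j:=\frac{\|Je_j\|^2}{\|J\|_F^2}.$$

Fix a horizon $T\ge1$ and set $r:=KT$. The iterate $v^t$, for $t\in[0,T]$, is stored as the sum of a list that initially contains only $v^0$. Two Poisson clocks select coordinates.

- The first has rate $rsW$, computed from the current list. At each ring it runs a fresh trial and selects the returned coordinate, if any.
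- The second has rate $r$. At each ring it selects $j\sim q$ and evaluates $v_j$ from the whole list.

Whenever $j$ is selected, we append one term to the list:

$$v\leftarrow v+a_jJe_j,\qquad a_j:=\frac{v_j}{r\,(v_j^2+q_j)}.\tag{3}$$

Given a continuous kernel $g:[0,T]\to\mathbb R$, a run has two outputs,

$$X:=\sum_{\text{updates }(t,j)}g(t)\,a_j\,e_j,\qquad Y:=\int_0^Tg(t)\,v^t\,dt.\tag{4}$$

The vector $X$ is sparse and explicit. The vector $Y$ is stored as a weighted sum of the list, in which a term appended at time $t$ has weight $\int_t^Tg$.

## III. Convergence Analysis

We work under the following assumption.

**Assumption 1.** The vector $b$, the rows and columns of $A$, the vector of row norms, and the vector of column norms are accessible. Real arithmetic, elementary functions, the Gaussian distribution function, and uniform random numbers have unit cost.

This access is available after linear time preprocessing, as is allowed in [6]. For symmetric matrices it is the usual sampling and query model. For rectangular matrices it includes sampling within columns, which some earlier algorithms do not need. Under Assumption 1, every term in RADA's list is accessible.

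The first lemma shows that a trial is both exact and inexpensive.

**Lemma 1.** A trial returns $j$ with probability $v_j^2/(sW)$. Its expected cost is $O(\log(2s)+\|v\|^2/W)$, given the prefix sums of the numbers $\|u_\ell\|^2$. Hence, if $v\ne0$, repeated trials produce an exact sample from $\pi_v$ at expected cost

$$O\Big(s+\frac{sW}{\|v\|^2}\log(2s)\Big).\tag{5}$$

*Proof:* See Appendix A.

The standard sampler for a linear combination [2, Proposition 4.3] costs $O(s^2W/\|v\|^2)$, because it reads all $s$ terms for each proposed coordinate. Lemma 1 can replace it wherever it is used. For RADA, the lemma implies that coordinate $j$ is selected at rate exactly $r(v_j^2+q_j)$, although $\|v\|$ is never computed. This determines the mean of the outputs and bounds their variance and cost.

**Proposition 1.** Let $\Gamma_\tau:=\int_\tau^Tg(t)e^{(t-\tau)J}dt$ and $\nu:=KT^2$. A run of RADA makes $O(\nu)$ updates in expectation and has expected cost $O(\nu^2\log(2\nu))$, counting kernel evaluations at unit cost. Its final list satisfies $\mathbb E W\le3$. Moreover, $\mathbb EX=\mathbb EY=\Gamma_0v^0$, and

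$$\operatorname{Cov}(X)\preceq\Big(\frac1r\int_0^T\|g(\tau)I+\Gamma_\tau J\|^2d\tau\Big)I,\tag{6}$$

$$\mathbb E\|Y-\mathbb EY\|^2\le\frac{2K}r\int_0^T\|\Gamma_\tau\|^2d\tau.\tag{7}$$

*Proof:* See Appendix B.

The factor $K$ in (7) is absent from (6). Averaging independent runs therefore reaches a given prediction accuracy about $K$ times sooner than it reaches the same accuracy in norm.

**Theorem 1.** Let Assumption 1 hold and let $0<\epsilon\le1/2$. In expected time

$$O\big((K^2+K/\epsilon^2)\log^5(K/\epsilon)\big),$$

averaged runs of RADA produce an explicit vector $\hat x$ such that, for every $c\in\mathbb R^p$,

$$\mathbb E\big(c^T\hat x-c^Tx^*\big)^2\le\epsilon^2\,\|c\|^2\|b\|^2/\sigma^2.\tag{8}$$

The expected number of nonzero entries of $\hat x$ is $O((K+1/\epsilon^2)\log^2(1/\epsilon))$.

*Proof:* See Appendix C.

The bound does not depend on $N$, on $p$, or separately on the condition number $\|A\|/\sigma$. The system $Ax=b$ need not be consistent. The vector $\hat x$ is built before $c$ is known, and a prediction reads only the entries of $c$ on its support.

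For sampling, call an algorithm an *$(m,\epsilon)$-sampler* if its $m$ outputs can be coupled with $m$ independent draws from $\pi_{x^*}$ so that the expected fraction of disagreements is at most $\epsilon$.

**Theorem 2.** Fix $\epsilon,\gamma\in(0,1/2]$. If Assumption 1 holds and $\|x^*\|\ge\gamma\|b\|/\sigma$, there is an $(m,\epsilon)$-sampler with expected cost $O((K^2+mK)\log(2K))$. The hidden constant is polynomial in $1/\epsilon$ and $1/\gamma$.

*Proof:* See Appendix D.

Other kernels give other matrix functions. The next theorem covers the benchmark of [6] in the normalization $\|A\|\le1/2$, which is the one used there for the quantum algorithm.

**Theorem 3.** Let $A$ be symmetric with $\|A\|\le1/2$, let Assumption 1 hold, and put $K=\max\{1,\|A\|_F^2\}$. Let $P$ be a real polynomial of degree $D\ge1$ with $|P|\le1$ on $[-1,1]$, and let $0<\epsilon\le1/2$. In expected time $\tilde O(D^4(K^2+K/\epsilon^2))$ one can compute an explicit vector $\hat x$ such that, for every $c$,

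$$\mathbb E\big(c^T\hat x-c^TP(A)b\big)^2\le\epsilon^2\|c\|^2\|b\|^2.$$

*Proof:* See Appendix E.

The bound in [6] for estimating $c^TP(A)b$ is $\tilde O(D^{11}K^2/\epsilon^2)$.

## IV. Optimality Analysis

The lower bounds count only the queries and samples of Assumption 1. They apply to adaptive randomized algorithms and to the expected number of accesses on the worst input. Fix $\lambda\in\{0,1\}$ and $\sigma=1$. Let $\mathcal C_K$ be the class of instances, of any dimensions, with $\|b\|=1$, $\|A\|_F^2\le K$, and all nonzero singular values in $[1,3]$. Throughout this section, $K$ exceeds an absolute constant.

### A. Prediction

**Theorem 4.** Let $0<\epsilon\le1/8$. An algorithm that, on $\mathcal C_K$ and for a known unit vector $c$, estimates $c^Tx^*$ within $\epsilon$ with probability at least $2/3$ needs $\Omega(K/\epsilon^2)$ accesses.

*Proof:* See Appendix F.

By Theorem 1 and Chebyshev's inequality, the complexity of prediction is thus $\tilde\Theta(K/\epsilon^2)$ whenever $\epsilon\le K^{-1/2}$. This is the square of the quantum bound. Equivalently, once the budget $Q$ exceeds $K^2$ by a polylogarithmic factor, the optimal error is $\tilde\Theta(\sqrt{K/Q})$. The earlier bounds give $\tilde O(K/\sqrt Q)$.

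### B. Sampling

**Theorem 5.** There is an absolute constant $\epsilon>0$ such that, for every $m\ge1$, an $(m,\epsilon)$-sampler for the instances of $\mathcal C_K$ with $\|x^*\|\ge1/4$ needs $\Omega(K^2+mK)$ accesses.

*Proof:* See Appendix G.

The necessity of a quartic term is due to [9]. We include a short proof of it so that both terms are established in the model of Theorem 2. Together, Theorems 2 and 5 determine the cost of $m$ samples within one logarithmic factor.

## V. Conclusions

Giving each coordinate an independent mini-batch that can be abandoned early reduces the cost of sampling from a linear combination from quadratic to nearly linear in the number of terms. As a result, the quartic cost of quantum-inspired regression is paid once, and further samples and further precision cost only quadratically in the Frobenius norm. The bounds are tight up to logarithms for every number of samples and for every prediction accuracy $\epsilon\le K^{-1/2}$. We have not shown that $\tilde O(K^2)$ is optimal for coarser predictions, or that the dependence on $D$ in Theorem 3 is optimal. We also do not know whether sampling within columns can be avoided.

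## Appendix

### A. Proof of Lemma 1

We claim that, for every set $I$ whose size $t$ is a power of two,

$$\Pr[\text{the trial reaches }(j,I)]=\frac{u_I(j)^2}{W\,t\binom{s-1}{t-1}}.\tag{9}$$

Step 1 gives (9) for $t=1$. Suppose it holds for $t$, and let $|U|=2t$. There are $\binom{2t-1}{t-1}$ unordered partitions $\{I,I'\}$ of $U$ into halves. The trial can reach $U$ from either half, so each partition contributes

$$\frac{u_I(j)^2+u_{I'}(j)^2}{Wt\binom{s-1}{t-1}}\cdot\frac1{\binom{s-t}t}\cdot\frac{u_U(j)^2}{2(u_I(j)^2+u_{I'}(j)^2)}=\frac{u_U(j)^2}{2tW\binom{s-1}{t-1}\binom{s-t}{t}}.$$

If both partial sums vanish, the contribution and the right hand side are both zero. The identity $\binom{s-1}{t-1}\binom{s-t}t=\binom{s-1}{2t-1}\binom{2t-1}{t-1}$ completes the induction. Setting $t=s$ gives the return probability.

Now sum (9) over $j$ and over all $I$ of size $t<s$. Expanding $\|u_I\|^2$ into diagonal and cross terms shows that size $t$ is reached with probability

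$$\frac1{tW}\Big(W+\frac{t-1}{s-1}\big(\|v\|^2-W\big)\Big)\le\frac1t+\frac{\|v\|^2}{sW}.$$

The next doubling costs $O(t)$, using a partial Fisher–Yates shuffle that is undone after the trial. Step 1 costs $O(\log(2s))$ by binary search. Summing over $t=1,2,4,\dots,s/2$ gives the expected cost of a trial. Dividing by the success probability $\|v\|^2/(sW)$ gives (5) by Wald's identity. ∎

### B. Proof of Proposition 1

By Lemma 1, the iterate jumps by $w_j:=a_jJe_j$ at rate $\rho_j:=r(v_j^2+q_j)$. Coordinates with $\rho_j=0$ have $v_j=0$, and we set $a_j=0$ for them. Then

$$\rho_ja_j=v_j,\qquad\rho_ja_j^2\le1/r.\tag{10}$$

Since $\|Je_j\|^2\le2Kq_j$ and $4v_j^2q_j\le(v_j^2+q_j)^2$, we obtain

$$\sum_j\rho_jw_j=Jv,\qquad\sum_j\rho_j\|w_j\|^2\le\frac2T,\qquad\|w_j\|^2\le\frac K{2r^2}\le\frac12.\tag{11}$$

*Cost.* Let $k$ be the number of updates so far, and define

$$\Phi:=\|v\|^2+W+k/\nu.$$

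Initially $\Phi=2$. Since $W\ge1$, we always have $\Phi\ge1+\|v\|^2$, and so $\sum_j\rho_j\le r\Phi$. An update changes $\Phi$ by $\Delta_j=2v^Tw_j+2\|w_j\|^2+1/\nu$. Using $v^TJv=0$, $\nu=rT\ge1$, and (11), we find

$$\sum_j\rho_j\Delta_j\le\frac{4+\Phi}T\le\frac{5\Phi}T,\qquad|\Delta_j|\le3\Phi,$$

$$\sum_j\rho_j\Delta_j^2\le\frac{3(8\|v\|^2+4+\Phi)}T\le\frac{27\Phi}T.$$

Because $(\Phi+\Delta)^3-\Phi^3=3\Phi^2\Delta+(3\Phi+\Delta)\Delta^2$, the drift of $\Phi^3$ is at most $C\Phi^3/T$ for an absolute constant $C$.

Stop the process at its $n$th update. The jumps are bounded, so the stopped process has bounded state and rates. Dynkin's formula and Grönwall's inequality give $\mathbb E\Phi^3\le8e^C$ at every time $t\le T$, uniformly in $n$. Since $\Phi\ge k/\nu$, the probability of making $n$ updates by time $T$ tends to zero. The process therefore does not explode, and Fatou's lemma gives $\mathbb E\Phi^3=O(1)$ for the unstopped process. In particular $\mathbb Ek=O(\nu)$. The second bound in (11) gives $\mathbb EW\le3$.

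The padded list has length $s\le2(1+k)\le2\nu\Phi$. By Lemma 1, the expected work per unit of simulated time is

$$O\big(rs(W\log(2s)+\|v\|^2)\big)=O\big(r\nu\log(2\nu)\,\Phi^3\big).$$

This includes the second clock and the maintenance of the list. Integrating over $[0,T]$ gives $O(\nu^2\log(2\nu))$.

*Moments.* Let $\xi^t$ be the sum of $a_je_j$ over the updates up to time $t$, so that $v^t=v^0+J\xi^t$. By (10), the process

$$M^t:=\xi^t-\int_0^tv^\tau d\tau$$

is a locally square integrable martingale, and each coordinate has predictable quadratic variation growing at rate at most $1/r$. It is therefore square integrable. Distinct coordinates never jump together, so they are orthogonal. For every continuous deterministic matrix function $H$ it follows that

$$\mathbb E\int_0^TH\,dM=0,\qquad\mathbb E\Big\|\int_0^TH\,dM\Big\|^2\le\frac1r\int_0^T\|H\|_F^2\,d\tau.\tag{12}$$

The equation $dv=Jv\,dt+J\,dM$ has the solution

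$$v^t=e^{tJ}v^0+\int_0^te^{(t-\tau)J}J\,dM^\tau.$$

Substitute this into (4), note that $X=\int g\,d\xi=Y+\int g\,dM$, and exchange the order of integration along each path. This gives

$$Y=\Gamma_0v^0+\int_0^T\Gamma_\tau J\,dM^\tau,\qquad X=\Gamma_0v^0+\int_0^T\big(g(\tau)I+\Gamma_\tau J\big)\,dM^\tau.$$

Applying (12) with $H=c^T(gI+\Gamma J)$ proves (6). Applying it with $H=\Gamma J$, and using $\|\Gamma J\|_F^2\le2K\|\Gamma\|^2$, proves (7). ∎

### C. Proof of Theorem 1

Let $A=\sum_i\omega_iy_iz_i^T$ be a singular value decomposition with $\omega_i>0$. The feature block of $e^{tJ}v^0$ is $\sum_i\sin(t\omega_i)(y_i^Tb)z_i$, whereas

$$x^*=\sum_i\frac{\omega_i}{\omega_i^2+\lambda}(y_i^Tb)z_i.$$

If $\lambda=1$, take $g(t)=e^{-t}$. Then $\int_0^\infty g(t)\sin(t\omega)dt=\omega/(\omega^2+1)$ and $\int_T^\infty g=e^{-T}$.

If $\lambda=0$, take $g(t)=\Pr[\sqrt T|Z|>t]$ with $Z$ standard normal. Then

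$$\int_0^\infty g(t)\sin(t\omega)dt=\frac{1-e^{-T\omega^2/2}}\omega,\qquad\int_T^\infty g\le\int_T^\infty e^{-t^2/(2T)}dt\le e^{-T/2},$$

and all $\omega_i\ge1$. In both cases, the feature block of $\Gamma_0v^0$ is within $2e^{-T/2}$ of $x^*$.

Both kernels are nonincreasing with values in $[0,1]$. Integration by parts gives

$$g(\tau)I+\Gamma_\tau J=g(T)e^{(T-\tau)J}-\int_\tau^Tg'(t)e^{(t-\tau)J}dt.$$

The matrices $e^{tJ}$ are orthogonal, so this expression has norm at most $g(\tau)\le1$. Also $\|\Gamma_\tau\|\le T$. Proposition 1 yields

$$\operatorname{Cov}(X)\preceq I/K,\qquad\mathbb E\|Y-\mathbb EY\|^2\le2T^2.\tag{13}$$

Set $T=2\ln(4/\epsilon)$ and $R=\lceil2/(K\epsilon^2)\rceil$. Let $\hat x$ be the feature block of the average of $R$ independent copies of $X$. For a unit vector $c$, the squared bias is at most $\epsilon^2/4$ and the variance is at most $\epsilon^2/2$. This proves (8). The expected cost is $O(RK^2T^4\log(2KT^2))$ and the expected number of nonzero entries is $O(RKT^2)$. ∎

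### D. Proof of Theorem 2

Put $\eta=\epsilon\gamma/4$, $T=2\ln(4/\eta)$, and $R=\lceil4T^2/\eta^2\rceil$. Use the kernel of Appendix C, and let $\tilde x$ be the feature block of the average of $R$ independent copies of $Y$. By (13) and the bias bound, $\mathbb E\|\tilde x-x^*\|^2\le\eta^2$. Constructing $\tilde x$ has expected cost $O(R\nu^2\log(2\nu))$.

Every term of every list is supported on a single block and has weight at most $T/R$ in the average. Hence $\tilde x$ is a sum of accessible vectors whose number $\tilde s$ and total squared norm $\tilde W$ satisfy

$$\mathbb E\tilde s=O(R\nu),\qquad\mathbb E\tilde W\le3T^2/R.$$

By Markov's inequality, with probability at least $1-\epsilon/2$, both quantities are at most $8/\epsilon$ times these bounds and $\|\tilde x\|\ge\gamma/2$. On this event, (5) bounds the expected cost of an exact sample from $\pi_{\tilde x}$ by a known quantity $S=K\log(2K)\operatorname{poly}(1/\epsilon,1/\gamma)$.

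Draw $m$ independent samples, and output arbitrary indices if their total cost exceeds $4mS/\epsilon$. The probability of stopping in this way is at most $3\epsilon/4$.

For unit vectors $y,z$ at angle $\theta$, the Cauchy–Schwarz inequality gives

$$\tfrac12\sum_j|y_j^2-z_j^2|\le\tfrac12\|y-z\|\|y+z\|=\sin\theta.$$

The total variation distance between $\pi_{\tilde x}$ and $\pi_{x^*}$ is therefore at most $\|\tilde x-x^*\|/\|x^*\|$, whose expectation is at most $\epsilon/4$. Given $\tilde x$, couple the samples one at a time. The expected fraction of disagreements is at most $\epsilon$. ∎

### E. Proof of Theorem 3

Normalize $\|b\|=1$. Set $B=64(D+\ln(1/\epsilon))$ and $T=3B$. Define the entire function $f=P\varphi$, where

$$\varphi(z):=\sqrt{B/\pi}\int_{-3/4}^{3/4}e^{-B(z-w)^2}dw.$$

For real $\mu$ we have $0\le\varphi(\mu)\le1$. Gaussian tail bounds give $1-\varphi(\mu)\le2e^{-B/16}$ for $|\mu|\le1/2$, and $\varphi(\mu)\le e^{-B\mu^2/16}$ for $|\mu|\ge1$. Moreover, $|\varphi(\mu+iy)|\le e^B\varphi(\mu)$ for $|y|\le1$.

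Bernstein's growth inequality for polynomials bounded on $[-1,1]$ implies $|P(z)|\le(1+2|z|)^D$ for complex $z$. Hence $|P(\mu+iy)|\le e^{2D\max\{1,\mu^2\}}$ for $|y|\le1$. Combining these bounds gives

$$\sup_{\mathbb R}|f|\le1,\qquad\int_{\mathbb R}|f|\le3,\qquad\int_{\mathbb R}|f(\mu+i)|\,d\mu\le e^{2B}.$$

Define real kernels by $g_1(t)+ig_2(t):=\frac1\pi\int f(\mu)e^{it\mu}d\mu$. They are bounded by $1$. Shifting the contour to $\mathbb R+i$ gives $|g_1(t)+ig_2(t)|\le e^{2B-t}$ for $t\geq 0$. By Fourier inversion, for $|\omega|\le1/2$,

$$\Big|P(\omega)-\int_0^T\big(g_1(t)\cos t\omega+g_2(t)\sin t\omega\big)dt\Big|\le2e^{-B/16}+e^{-B}\le\frac\epsilon2.$$

Since $A$ is symmetric, $e^{tJ}v^0=(\cos(tA)b,\ \sin(tA)b)$. Add the first block of $X$ for the kernel $g_1$ to the second block of $X$ for the kernel $g_2$. The result estimates $P(A)b$ with bias at most $\epsilon/2$.

The matrix $J$ is normal with imaginary spectrum. For either kernel, therefore,

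$$\|\Gamma_\tau\|\le\sup_{\omega\in\mathbb R}\frac1\pi\int|f(\mu)|\min\Big\{T,\frac2{|\mu-\omega|}\Big\}d\mu=O(\log T).$$

By (6) and $\|J\|\le1/2$, the variance in each unit direction is $O(\log^2T/K)$. Averaging $O(1+\log^2T/(K\epsilon^2))$ runs gives the stated error, and each run costs $\tilde O(K^2D^4)$.

It remains to evaluate the kernels. We have

$$g_1+ig_2=\frac1\pi P(-i\partial_t)\Big[\frac{2\sin(3t/4)}t\,e^{-t^2/(4B)}\Big].$$

Truncated power series compute this in $O(D^2)$ operations per update, which is absorbed in the cost of a run. ∎

### F. Proof of Theorem 4

Let $n=\lfloor K/4\rfloor$ and $\theta=4\epsilon/\sqrt n$, so that $n\theta^2\le1/4$. Draw a uniform sign $\zeta$. Given $\zeta$, draw $G\in\{\pm1\}^{n\times p}$ with independent entries of mean $\zeta\theta$. Set

$$A=2G/\sqrt p,\qquad b=\mathbf 1/\sqrt n,\qquad c=\mathbf 1/\sqrt p.$$

Norms and sampled indices do not depend on $G$, so only entry queries are informative.

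As $p\to\infty$, the law of large numbers gives $AA^T\to4(1-\theta^2)I+4\theta^2\mathbf 1\mathbf 1^T$ and $Ac\to2\zeta\theta\mathbf 1$. The limiting eigenvalues lie in $[3,5]$, and

$$c^Tx^*=(Ac)^T(AA^T+\lambda I)^{-1}b\ \longrightarrow\ \frac{8\zeta\epsilon}{\lambda+4+4\theta^2(n-1)}.$$

The denominator is at most $6$. For large $p$, with probability at least $0.99$, the instance lies in $\mathcal C_K$ and $\zeta c^Tx^*>\epsilon$.

Take an algorithm with expected cost $Q$ and stop it after $20Q$ accesses. The sign of its output equals $\zeta$ with probability at least $2/3-0.05-0.01>0.6$. The transcript laws under the two signs are thus at total variation distance at least $0.2$. Each new entry contributes Kullback–Leibler divergence $\theta\ln\frac{1+\theta}{1-\theta}\le3\theta^2$. The chain rule and Pinsker's inequality give $0.04\le30Q\theta^2$, so $Q=\Omega(K/\epsilon^2)$. ∎

### G. Proof of Theorem 5

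Take an $(m,\epsilon)$-sampler with expected cost $Q$ and stop it after $Q'=Q/\epsilon$ accesses. The result is an $(m,2\epsilon)$-sampler that makes at most $Q'$ accesses on every input.

*The instance.* Let $n=\lfloor K/4\rfloor$, draw $G$ uniformly from $\{\pm1\}^{2n\times d}$, and set

$$H=G/\sqrt d,\qquad A=[\,I_{2n}\ \ H\,],\qquad b=(\mathbf 1_n,0_n)/\sqrt n.$$

Again, only entry queries are informative. Put $E=HH^T-I$. By the covariance bound for independent isotropic subgaussian vectors [17, Theorem 4.6.1], there is an absolute constant $C_0$ with the following property. If $\eta:=C_0\sqrt{n/d}\le1/2$, then $\|E\|\le\eta$ with probability at least $1-2e^{-n}$. On this event the instance belongs to $\mathcal C_K$ and has $\|x^*\|\ge1/4$.

Write $\beta=2+\lambda$. On the same event, $x^*=(y,H^Ty)$, where

$$y=(\beta I+E)^{-1}b=\frac b\beta-\frac{Eb}{\beta^2}+O(\eta^2),\qquad\|x^*\|^2=\frac2{\beta^2}+O(\eta).$$

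The vector remainder is measured in Euclidean norm. Let $B_1=\{n+1,\dots,2n\}$ index the second half of $y$, and let $B_2$ index the columns of $H$. Define

$$Z_j=\frac1{\sqrt{nd}}\sum_{i\le n}\sum_{h\le d}G_{jh}G_{ih}\quad(j\in B_1),\qquad Z_j=\frac1{\sqrt n}\sum_{i\le n}G_{ij}\quad(j\in B_2).$$

Then $(Eb)_j=Z_j/\sqrt d$ on $B_1$, and $(H^Tb)_j=Z_j/\sqrt d$ on $B_2$. Since $b$ vanishes on $B_1$ and $\|Eb\|\le\eta$, the Cauchy–Schwarz inequality gives

$$\sum_{j\in B_1}\Big|\pi_{x^*}(j)-\frac{Z_j^2}{2\beta^2d}\Big|=O(\eta^3),\qquad\sum_{j\in B_2}\Big|\pi_{x^*}(j)-\frac{Z_j^2}{2d}\Big|=O(\eta).\tag{14}$$

Because $\mathbb EZ_j^4\le3$, the exceptional event contributes $O(e^{-n/2})$ to the expectations below.

*A test function.* Let $\psi(z)=e^{-3/2}+\cos2z$. Let $Z$ be a sum of $L$ independent uniform signs divided by $\sqrt L$, with $L$ large. If at most $L/4$ of the signs are fixed, the conditional mean of $\cos2Z$ has absolute value at most $\cos(2/\sqrt L)^{3L/4}\le e^{-3/2}$. Hence

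$$\mathbb E[\psi(Z)\mid\text{the fixed signs}]\ge0.\tag{15}$$

On the other hand, the central limit theorem and uniform integrability give $\mathbb E[Z^2\psi(Z)]\to e^{-3/2}-3e^{-2}$. For large $L$, therefore,

$$\mathbb E[Z^2\psi(Z)]\le-1/6.\tag{16}$$

Let $\hat\jmath$ be a uniformly chosen one of the $m$ outputs. Given all random choices of the algorithm and its transcript, the unread entries of $G$ remain independent and uniform.

*The term $K^2$.* Take $d=C_1n$ and suppose $Q'\le nd/4$. Condition also on the last $n$ rows of $G$. Each $Z_j$ with $j\in B_1$ is then a normalized sum of $nd$ signs, of which at most a quarter are fixed. Thus (15) gives $\mathbb E[\psi(Z_{\hat\jmath});\ \hat\jmath\in B_1]\ge0$. By the sampling guarantee, (14), and (16), the same expectation is at most

$$-\frac1{108\,C_1}+O\big(C_1^{-3/2}+\epsilon+e^{-n/2}\big).$$

This is negative if we first choose $C_1$ large, and then $\epsilon$ small and $n$ large. Hence $Q'>nd/4=\Omega(K^2)$.

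*The term $mK$.* Now take $d=C_2m^2n$ with $C_2$ large. Call a column of $H$ *examined* if more than $n/4$ of its entries were read. By (15) and $\psi\ge-1$,

$$-\Pr[\hat\jmath\text{ is examined}]\le\mathbb E[\psi(Z_{\hat\jmath});\ \hat\jmath\in B_2]\le-\frac1{12}+O(\eta+\epsilon+e^{-n/2})\le-\frac1{15}.$$

The middle inequality uses the sampling guarantee, (14), and (16). In expectation, then, at least $m/15$ outputs are examined columns.

On the event $\|E\|\le\eta$, every $j\in B_2$ has $\pi_{x^*}(j)=O(n/d)$. Among $m$ independent draws from $\pi_{x^*}$, an index of $B_2$ repeats with probability $O(m^2n/d)=O(1/C_2)$. Coupling the outputs with these draws shows that the expected number of distinct examined columns is at least

$$m\Big(\frac1{15}-O\big(\epsilon+e^{-n}+1/C_2\big)\Big)\ge\frac m{30}.$$

Each of them takes more than $n/4$ accesses, so $Q'\ge mn/120$. Since $\epsilon$ is an absolute constant, the two bounds give $Q=\Omega(K^2+mK)$. ∎
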